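# A Threshold for Strong Convergence of the Modified Subgradient Method of Camerini et al. on Norms

Claude

*Autonomous unpublished manuscript*

With the full step length, each step of the modified subgradient method of Camerini et al. ends at least as close to an optimal solution as the standard step from the same point. In this article we ask whether this advantage survives a whole run when the dimension is unrestricted. We minimize a continuous seminorm on a Hilbert space, using a constant step factor $0<\lambda\le1$ and a constant deflection parameter $0\le\gamma\le2$. Strong convergence is guaranteed if and only if $\lambda<1$ or $\gamma<1/2$. In these cases, under a standard condition on the starting point, the distance to the solution at iteration $N$ is $O(N^{-\alpha})$ for an explicit $\alpha$. This exponent is exact in the worst case when $\lambda\ge\max\{1-\gamma,1/2\}$. For $\lambda=1$ it decreases strictly from $0.182\ldots$ to zero as $\gamma$ increases from $0$ to $1/2$.

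## 1. INTRODUCTION

Suppose that a convex function is to be minimized and that its optimal value is known. The subgradient method of Poljak [11] moves against the current subgradient. Camerini, Fratta, and Maffioli [2] deflect this subgradient by a multiple of the previous direction, controlled by a parameter $\gamma$, and they suggest $\gamma=1.5$. Kim and Ahn [7] proved that the full modified step ends no farther from any optimal solution than the standard step. Their lower bound on the gain is largest at $\gamma=1$. Brännlund [1] characterized the modification by an optimal choice of direction and step length, and Goujaud, Taylor, and Dieuleveut [4] obtained an optimal method for quadratic functions from a related rule.

The comparison in [7] concerns one step from a common point. It leaves open whether the distance to the solution, after many steps, obeys bounds as good as those of the standard method.

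For bounds independent of the dimension, some structure is needed. Even the standard method may converge only weakly in a Hilbert space, since it includes the alternating projections of Hundal [5]. We therefore consider translated seminorms, such as the largest residual $\max_i|a_ix-b_i|$ of a consistent linear system. When the rows $a_i$ are unit vectors, the standard method is the pure greedy algorithm, or matching pursuit, and its behavior is well understood. Jones [6] proved that it always converges strongly. Under a condition on the starting point, DeVore and Temlyakov [3] obtained the rate $N^{-1/6}$. This was improved by Konyagin and Temlyakov [9] and by Sil'nichenko [12], whose exponent $0.182\ldots$ was shown to be exact by Klusowski and Siegel [8].

In this article we obtain the corresponding results for the modified method. They depend on the single number

$$\mu=2-\frac{\lambda}{\max\{1-\gamma,\,1/2\}}. \tag{1}$$

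If $\mu>0$, the method converges strongly, and under the same starting condition it has a rate $N^{-\alpha(\mu)}$. The exponent is exact for $0<\mu\le1$. If $\mu=0$, strong convergence can fail. This last case includes the full step with $\gamma=1$ or $\gamma=1.5$. Thus, for the full step, every positive amount of deflection makes the worst case strictly worse, although no single step is made worse.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space with inner product $xy$ and norm $|x|$. Let $Q=-Q$ be a nonempty closed convex subset of its unit ball, and let

$$f(x)=\max_{g\in Q}\,g(x-x^*).$$

Up to scaling and translation, these are all the continuous seminorms. We have $\min f=0$ and $\partial f(x^*)=Q$. The starting condition of [3,8,9,12] becomes

$$x^1-x^*\in\partial f(x^*). \tag{2}$$

From now on we take $x^*=0$.

Fix $0<\lambda\le1$ and $0\le\gamma\le2$. With $u^0=0$ and $g^k\in\partial f(x^k)$, the modified method is

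$$s^k=g^k+\gamma\max\{0,-g^ku^{k-1}\}\,u^{k-1},\qquad u^k=s^k/|s^k|, \tag{3}$$

$$x^{k+1}=x^k-t_ku^k,\qquad t_k=\lambda f(x^k)/|s^k|. \tag{4}$$

If $f(x^k)=0$, the method stops; later iterates equal $x^k$, and all sums over steps end there. The standard method is the case $\gamma=0$. We write $f_k=f(x^k)=g^kx^k$ and $r_k=|x^k|$, and we put

$$\Lambda=1/\lambda-1,\qquad \rho_*=\begin{cases}\gamma/(1-\gamma),&\gamma<1/2,\\ 1,&\gamma\ge1/2.\end{cases}$$

Then $\mu=2-\lambda(1+\rho_*)$.

To define the exponent, let

$$M(p)=p\min_{z\ge1}\,(z-1+z^{-1-p}).$$

The minimum is attained at $z=(1+p)^{1/(2+p)}$. For $0<p\le7/2$ we have

$$p\log z\le\tfrac7{11}\log\tfrac92<1, \tag{5}$$

so $M'(p)=z-1+z^{-1-p}(1-p\log z)>0$. Also $M(0+)=0$, $M(6/5)>1.01$, and $M(7/2)>2$. Hence, for $0<\mu<2$, there is a unique $p\in(0,7/2)$ with $M(p)=\mu$. Set

$$\alpha(\mu)=\frac{p}{2(2+p)}.$$

This function is continuous and strictly increasing, with $\alpha(0+)=0$ and $\alpha(1)=0.182\ldots$. It is Sil'nichenko's exponent for the standard method with step factor $2-\mu$; see [8].

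The following two results are known. They serve for comparison and are not used in Sections 3 and 4 except to cover $\gamma=0$.

**THEOREM 2.1** (Kim and Ahn [7]): Let $\lambda=1$, and let $\bar x^{k+1}$ be the result of the standard step from $x^k$. Then

$$|x^{k+1}|^2\le|\bar x^{k+1}|^2-f_k^2\,(|s^k|^{-2}-|g^k|^{-2}).$$

**THEOREM 2.2** ([8,12]): Let $\lambda=1$ and $\gamma=0$. Let $Q$ be the closed convex hull of a symmetric set of unit vectors, from which the $g^k$ are chosen, and assume (2). Then $r_N\le CN^{-\alpha(1)}$, and no larger exponent is valid for all such problems.

We shall use the following relations.

**LEMMA 2.1:** As long as $f_k>0$, we have $0<|s^k|\le1$ and

$$u^k=g^k/|s^k|+\rho_ku^{k-1},\qquad \rho_1=0,\quad\rho_k\ge0. \tag{6}$$

If $\gamma<1/2$, then $\rho_k\le\rho_*$. The numbers $\Sigma_k=u^kx^{k+1}$, with $\Sigma_0=0$, satisfy

$$\Sigma_k=\Lambda t_k+\rho_k\Sigma_{k-1}\ge0,\qquad r_k^2-r_{k+1}^2=t_k^2+2t_k\Sigma_k. \tag{7}$$

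**PROOF:** Let $h=\max\{0,-g^ku^{k-1}\}\le|g^k|$. Then

$$(1-\gamma)^2h^2\le|g^k|^2-\gamma(2-\gamma)h^2=|s^k|^2\le1.$$

By induction, $s^kx^k=f_k+\gamma h\Sigma_{k-1}>0$, so $s^k\ne0$. Now (6) holds with $\rho_k=\gamma h/|s^k|$, and (7) follows from (4) and (6). ■

## 3. CONVERGENCE PROPERTIES

In this section $\mu>0$. We use the auxiliary sequence of [3] and a comparison of two iterates in the manner of [9,12]. The additional difficulty is that a subgradient continues to act in later steps, so we charge it in advance with its whole future contribution. Put

$$\pi_{ij}=\rho_{i+1}\cdots\rho_j\quad(\pi_{ii}=1),\qquad T_i=\sum_{j\ge i}\pi_{ij}t_j,\qquad d_i=T_i/|s^i|,\qquad b_k=1+\sum_{i<k}d_i.$$

Call $n$ a *record* if $f_n\le f_i$ for all $i<n$. By (7), $\lambda f_k\le t_k\to0$. Hence a run that does not stop has infinitely many records.

**LEMMA 3.1:** We have $\mu\sum_id_if_i\le r_1^2$. If (2) holds, then $r_m^2\le b_mf_m$ and

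$$\mu\sum_{i\ge m}d_if_i\le b_mf_n+(b_n-b_m)f_m\qquad(m\le n). \tag{8}$$

**PROOF:** From (7), for $j\ge m$,

$$\Sigma_j=\Lambda\sum_{i=m}^j\pi_{ij}t_i+\rho_m\pi_{mj}\Sigma_{m-1}.$$

Summing the second relation in (7) gives

$$r_m^2\ge\sum_{j\ge m}t_j^2+2\Lambda\sum_{i\ge m}t_iT_i+2\rho_mT_m\Sigma_{m-1}.$$

If $\rho_*<1$, then $\pi_{ij}\le\rho_*^{\,j-i}$, and the Cauchy–Schwarz inequality gives $\sum_{j\ge m}t_j^2\ge(1-\rho_*)\sum_{i\ge m}t_iT_i$. If $\rho_*=1$, we discard the sum of squares. Since $t_iT_i=\lambda d_if_i$ and $\lambda(1-\rho_*+2\Lambda)=\mu$, both cases give

$$r_m^2\ge\mu\sum_{i\ge m}d_if_i+2\rho_mT_m\Sigma_{m-1}. \tag{9}$$

Taking $m=1$ proves the first assertion, and shows that the $d_i$ are finite.

From (4) and (6),

$$x^m-x^n=\sum_{i=m}^{n-1}d_i'g^i+d'u^{m-1},\qquad 0\le d_i'\le d_i,\quad 0\le d'\le\rho_mT_m.$$

Applied to $x^1-x^m$, this and (2) show that $x^m\in b_mQ$. Thus $x^my\le b_mf(y)$ for all $y$, and in particular $r_m^2\le b_mf_m$. Moreover,

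$$r_m^2=x^mx^n+x^m(x^m-x^n)\le b_mf_n+(b_n-b_m)f_m+\rho_mT_m\Sigma_{m-1}.$$

Combining this with (9), we obtain (8). ■

**THEOREM 3.1:** Suppose that $\lambda<1$ or $\gamma<1/2$. Then $x^k$ converges strongly to an optimal solution from every starting point. If (2) holds, then

$$|x^N-x^*|\le CN^{-\alpha(\mu)},$$

where $C$ depends only on $\lambda$ and $\gamma$.

**PROOF:** For convergence we adapt the argument of Jones [6], and we may assume that the run does not stop. If $n$ is a record and $j<n$, then (6) gives

$$|u^jx^n|\le\sum_{i\le j}\pi_{ij}f_n/|s^i|\le\lambda^{-1}\sum_{i\le j}\pi_{ij}t_i.$$

Hence, for $m<n$,

$$|x^m-x^n|^2=r_m^2-r_n^2-2x^n(x^m-x^n)\le r_m^2-r_n^2+\frac2\lambda\sum_{j\ge m}\sum_{i\le j}\pi_{ij}t_it_j.$$

The last sum is a tail of a series whose total is $\sum_it_iT_i<\infty$. The right side therefore tends to zero as $m\to\infty$, uniformly over records $n>m$. So $x^k$ is a Cauchy sequence, and its limit is optimal because $f_k\to0$.

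Now assume (2). For $b\ge1$ let

$$F(b)=\inf\{f_k:b_k\le b\},\qquad B(b)=\int_b^\infty F(y)\,dy.$$

Then $B(b_m)\le\sum_{i\ge m}d_if_i$ and $B(1)\le1/\mu$. We claim that

$$bF(b')+(b'-b)F(b)-\mu B(b)\ge0\qquad(1\le b\le b'). \tag{10}$$

If $b=b_m$ for a record $m$, this follows from (8) by taking the infimum over $n\ge m$ with $b_n\le b'$. Suppose next that $b_m<b<b_l$ for consecutive records $m<l$, and fix $b'$.

- If $b_l\le b'$, the left side of (10) is affine in $b$ on $[b_m,b_l)$. It is nonnegative at $b_m$, and its limit at $b_l$ is at least its value there, because $F$ is nonincreasing.
- If $b'<b_l$, the left side equals $b'f_m-\mu B(b)$, which increases with $b$.

For all remaining $b$ we have $F(b)=B(b)=0$. This proves (10).

Take $p$ and $z$ from Section 2, let $\Phi(b)=b^pB(b)$, and define

$$V(b)=(z-1)\Phi(b)+z^{-1-p}\Big(\Phi(zb)-p\int_b^{zb}\Phi(y)\frac{dy}y\Big).$$

Using $M(p)=\mu$ and (10), we find that almost everywhere

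$$V'(b)=b^{p-1}\{\mu B(b)-bF(zb)-(z-1)bF(b)\}\le0.$$

If the maximum of $\Phi$ on an interval $[1,Y]$ is attained at $y>z$, then

$$z^{-1-p}(1-p\log z)\Phi(y)\le V(y/z)\le V(1).$$

By (5), $\Phi$ is therefore bounded by a constant depending only on $\mu$. Since $F$ is nonincreasing and at most $1$, it follows that $F(b)\le Cb^{-1-p}$.

Given $k$ with $f_k>0$, let $m$ be the last record with $m\le k$. Then $f_m\le Cb_m^{-1-p}$, and so

$$r_k^2\le r_m^2\le b_mf_m\le Cf_m^{p/(1+p)}\le Cf_k^{p/(1+p)}.$$

From (7) and $t_k\ge\lambda f_k$, we get $r_{k+1}^2\le r_k^2(1-cr_k^{1/\alpha})$, where $\alpha=\alpha(\mu)$ and $c>0$. Hence $r_k^{-1/\alpha}$ increases by at least $c/(2\alpha)$ at each step. If the method stops at $k$, then $r_k^2\le b_kf_k=0$. The asserted bound follows. ■

## 4. WORST-CASE EXAMPLES

In this section $\gamma>0$ and $\mu\le1$, so that $\lambda\ge1/2$. As in [8,10], we prescribe a run, let its subgradients generate $Q$, and add auxiliary vectors to secure (2). Here the run is specified by its Gram matrix. One factor of this matrix creates the deflection, and the other describes a slow drift of the iterates.

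Let $\nu=1-1/\gamma$, so that $\rho_*=1/\max\{1,|\nu|\}$. To a number $0<\eta\le9/10$ we associate

$$\rho=\rho_*(1-\eta),\qquad c=\nu\rho,\qquad\sigma=(1+(1-2\nu)\rho^2)^{-1/2}.$$

Then $|c|\le1-\eta$ and $c\le\rho/2$. If $u,u'$ are unit vectors with $uu'=c$, then $g=\sigma(u-\rho u')$ is a unit vector and $gu'=-\sigma\rho/\gamma$. Consequently,

$$\text{rule (3) with subgradient } g \text{ and previous direction } u' \text{ gives } s=\sigma u. \tag{11}$$

For $0<\kappa<1$ put

$$\omega(\tau)=e^{-(1/2+\kappa)|\tau|},\qquad\Omega(\tau)=\begin{cases}\omega(\tau),&\tau\ge0,\\ e^{|\tau|/2},&\tau<0.\end{cases}$$

Let $K$ be an even, positive definite $C^2$ function with

$$K(0)=1,\qquad|K|\le\tfrac54\omega,\qquad|K'|,\,|K''|\le C_K\omega. \tag{12}$$

Call a pair $(\eta,\theta)$ with $\theta>0$ *admissible* if, for all $\tau\ne0$,

$$|A(\tau)K(\tau)+\lambda(1-\rho)K'(\tau)/\theta|\le(1-\kappa)\Omega(\tau), \tag{13}$$

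where

$$A(\tau)=1-\lambda+\frac{\lambda(1-\rho)}{1-c}\times\begin{cases}-c,&\tau>0,\\1,&\tau<0.\end{cases}$$

Decreasing $\kappa$ preserves (12) and (13).

**LEMMA 4.1:** Let $(\eta(y),\theta(y))$, $y\ge0$, be admissible pairs. Suppose that $\log\eta$ and $\log\theta$ are nonincreasing and 1-Lipschitz, $\eta(0)=9/10$, and $\theta(0)\ge6C_K$. Then there is a problem satisfying (2), with $f$ a norm, on which the subgradient at every iterate is unique, the iterates converge weakly to $0$, and:

(i) if $\lambda=1$ and $\int_0^\infty\theta(y)\,dy<\infty$, then $\inf_Nr_N>0$;

(ii) if $(\eta(y),\theta(y))$ equals a constant pair $(\eta,\theta)$ for large $y$, then

$$\frac{\log r_N}{\log N}\to-\theta\Big(\frac12+\frac\Lambda{1-\rho}\Big).$$

**PROOF:** We number the iterates $j=J,J+1,\ldots$, where $J$ is large. Let $\eta_j,\theta_j$ be the values at $y=\epsilon\log(j/J)$. Let $\rho_j,c_j,\sigma_j$ correspond to $\eta_j$, and let $\delta_j=(\theta_j/j)^{1/2}$.

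Both $\sigma$ and $\theta$ are nonincreasing in $y$ and have Lipschitz logarithms. We can therefore fix $0<\epsilon\le1/100$ so that

$$\sigma_m\delta_m\ge\sigma_j\delta_j\,\Omega(\log(m/j))\qquad(j,m\ge J). \tag{14}$$

Also $1/\eta_j$ and $1/\theta_j$ are $O(j^\epsilon)$. All constants in $O(\cdot)$ are independent of $j$, $m$, and $J$.

*The run.* Let $w_J,w_{J+1},\ldots$ be unit vectors with $w_iw_j=\tilde c_{i+1}\cdots\tilde c_j$ for $i<j$. Such vectors exist for any numbers $\tilde c_j\in(-1,1)$, and these numbers are chosen below. Put

$$Y_j=\sum_{J\le i<j}\delta_iw_i,\qquad W_{jm}=e^{-|Y_j-Y_m|^2/2}.$$

By the Schur product theorem, there are unit vectors $\xi_j$ with

$$\xi_j\xi_m=W_{jm}K(\log(m/j)).$$

The angle $\varphi_j$ between $\xi_j$ and $\xi_{j+1}$ does not depend on the $\tilde c_i$. It satisfies $\varphi_j^2=\delta_j^2+O(j^{-2})$.

Starting from $\zeta_{J-1}=0$, choose $\zeta_j\in[0,2\delta_j/\eta_j]$ such that

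$$\sin(\zeta_j+\varphi_j)-\frac{\sin\varphi_j}{\lambda\cos\zeta_j}=\rho_j\sin\zeta_{j-1}. \tag{15}$$

If $\lambda=1$, take $\zeta_j=0$. In general, the left side is nonpositive at $0$. At $2\delta_j/\eta_j$ it exceeds the right side by at least $\delta_j(2-\Lambda-O(j^{-3/4}))>0$. So a solution exists. The ratios $v_j=\zeta_j/\delta_j$, with $v_{J-1}=0$, satisfy

$$v_j=\Lambda+\rho_jv_{j-1}+O(j^{-3/4}),\qquad v_j=O(j^\epsilon). \tag{16}$$

Define

$$e_j=\frac{\xi_j-\cos\varphi_j\,\xi_{j+1}}{\sin\varphi_j},\qquad u^j=\cos\zeta_j\,e_j+\sin\zeta_j\,\xi_{j+1},$$

$$x^j=r_j\xi_j,\qquad r_{j+1}/r_j=\cos\varphi_j-\sin\varphi_j\tan\zeta_j, \tag{17}$$

where $r_J>0$ is chosen later. Then $u^j$ is a unit vector, $u^j\xi_j=\sin(\zeta_j+\varphi_j)$, $u^j\xi_{j+1}=\sin\zeta_j$, and

$$x^j-x^{j+1}=r_j\frac{\sin\varphi_j}{\cos\zeta_j}\,u^j. \tag{18}$$

Splitting off the components along $\xi_j$ gives

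$$u^{j-1}u^j=\sin\zeta_{j-1}\sin(\zeta_j+\varphi_j)+\cos\zeta_{j-1}\cos(\zeta_j+\varphi_j)\frac{\cos\varphi_{j-1}\cos\varphi_j-\xi_{j-1}\xi_{j+1}}{\sin\varphi_{j-1}\sin\varphi_j}.$$

Here

$$\xi_{j-1}\xi_{j+1}=\cos\varphi_{j-1}\cos\varphi_j\,R_j\,e^{-\tilde c_j\delta_{j-1}\delta_j},$$

where $R_j=1+O(j^{-2})$ depends only on $K$ and $j$. Thus the equation $u^{j-1}u^j=c_j$ has a solution $\tilde c_j=c_j+O(j^{-3/4})$, and we take it. For large $J$, $|\tilde c_j|\le1-\eta_j/2$.

Let $g^J=u^J$ and $g^j=\sigma_j(u^j-\rho_ju^{j-1})$ for $j>J$. By (11), these subgradients produce the directions $u^j$, with $|s^J|=1$ and $|s^j|=\sigma_j$ for $j>J$. By (15),

$$\lambda g^j\xi_j=|s^j|\frac{\sin\varphi_j}{\cos\zeta_j}\ge\sigma_j\delta_j(1-O(j^{-3/4})). \tag{19}$$

Hence (18) is the step (4), provided that $f(x^j)=g^jx^j$. To arrange this, we show that

$$|g^j\xi_m|<g^m\xi_m\qquad(j\ne m). \tag{20}$$

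*The inner products.* Write $\tau=\log(m/j)$ and $P_{jm}=w_j(Y_{j+1}-Y_m)/\delta_j$. Let

$$\psi_j(n)=\sum_{i=0}^{-n}c_j^{\,i}\quad(n\le0),\qquad\psi_j(n)=-\sum_{i=1}^{n-1}c_j^{\,i}\quad(n\ge1).$$

These numbers are bounded, since $-1<c_j\le1/2$. Uniformly in $m$,

$$P_{jm}=\psi_j(m-j)+O(j^{-1/2}).$$

Indeed, for $|i-j|\le j^{1/8}$, the term $w_jw_i\,\delta_i/\delta_j$ differs from $c_j^{|i-j|}$ by $O(j^{-5/8})$. The remaining terms sum to less than any negative power of $j$, up to a constant, because

$$|w_jw_i|\le(1-\eta_{\max(i,j)}/2)^{|i-j|},\qquad\delta_i/\delta_j\le j.$$

Expanding the squares gives $W_{j,j+1}W_{j+1,m}=W_{jm}e^{-\delta_j^2P_{jm}}$. With $\Delta=\log(1+1/j)$, Taylor's formula and (12) then give

$$\begin{aligned}\sin\varphi_j\,e_j\xi_m&=W_{jm}\{K(\tau)-e^{-\delta_j^2P_{jm}}K(\Delta)K(\tau-\Delta)\}\\&=W_{jm}\{\delta_j^2P_{jm}K(\tau)+K'(\tau)/j+O(j^{-2}\omega(\tau))\}.\end{aligned}$$

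Therefore

$$u^j\xi_m=\delta_jW_{jm}\{(\psi_j(m-j)+v_j)K(\tau)+K'(\tau)/\theta_j+O(j^{-1/2}\omega(\tau))\}. \tag{21}$$

When $j$ is replaced by $j-1$, the quantities $\delta_j,\theta_j,W_{jm}$ change by factors $1+O(1/j)$. Also $\tau$ changes by $O(1/j)$, and $\psi_j(n)$ changes by $O(j^{\epsilon-1})$ uniformly in $n$. Put $\chi_j(n)=\psi_j(n)-\rho_j\psi_j(n+1)$. From (16) and (21), for $j>J$,

$$\lambda g^j\xi_m=\sigma_j\delta_jW_{jm}\Big\{(1-\lambda+\lambda\chi_j(m-j))K(\tau)+\lambda(1-\rho_j)\frac{K'(\tau)}{\theta_j}+O(j^{-1/2}\omega(\tau))\Big\}. \tag{22}$$

We verify (20) in three cases, using $W_{jm}\le1$.

First let $j>J$ and $|m-j|>j^{1/8}$. The coefficient of $K$ in (22) is then $A(\tau)+O(j^{-1/2})$. From (13) and (14), $\lambda|g^j\xi_m|\le(1-\kappa/2)\sigma_m\delta_m$. With (19), this gives (20).

Next let $j>J$ and $0<|m-j|\le j^{1/8}$. Omitting the subscript $j$, we claim that

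$$|\chi(n)|\le1-\rho\eta/2\qquad(n\ne0).$$

- If $c\le0$, then $\psi(n)\in[0,1-\eta]$ for $n\ge1$, and $\psi(n)\in[\eta,1]$ for $n\le0$. Hence $-\rho\le\chi(n)\le1-\rho\eta$.
- If $c>0$ and $n\ge1$, then $\psi(n)$ and $\rho\psi(n+1)$ lie in $[-\rho,0]$. Hence $|\chi(n)|\le\rho\le1-\eta$.
- If $c>0$ and $n\le-1$, then $\chi(n)=1-(\rho-c)\psi(n+1)$ with $1\le\psi(n+1)\le1/(1-c)$. Hence $0\le\chi(n)\le1-\rho/2$.

This proves the claim. In the present range $K'(\tau)/\theta_j=O(j^{-1/2})$ and $\sigma_m\delta_m=\sigma_j\delta_j(1+O(j^{-1/2}))$. Since $\rho_j\eta_j$ is at least a positive multiple of $j^{-\epsilon}$, (19) and (22) give (20).

Finally let $j=J<m$. Then $|\psi_J(m-J)|\le1/9$, and (12), (16), and (21) give

$$\lambda|g^J\xi_m|\le\delta_J\big(\tfrac59\cdot\tfrac54+\tfrac16+O(J^{-1/2})\big)\omega(\tau).$$

Since $31/36<10/11\le\sigma_J$, (14) and (19) again give (20). We now fix $J$ large enough for all these estimates.

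*The function.* By (12), (14), and (19), we can choose $0<r_J<1$ with $|x^J\xi_m|\le\frac12g^m\xi_m$ for all $m$. Let $e$ be a unit vector orthogonal to all $\xi_j$. Let $Q$ be the closed convex hull of the unit vectors

$$\pm g^j\quad(j\ge J),\qquad\pm x^J\pm(1-r_J^2)^{1/2}e,$$

and take $H$ to be their closed linear span. Then $f$ is a norm and $x^J\in Q$.

By (22), $g^j\xi_m\to0$ as $j\to\infty$. Together with (20), this shows that $\partial f(x^m)=\{g^m\}$. So our sequence is the run of the method. It converges weakly to $0$ because $\xi_j\xi_m\to0$ for each $m$. From (17),

$$1-r_{j+1}/r_j=(1+o(1))\,(\tfrac12+v_j)\,\theta_j/j.$$

In case (i), $v_j=0$ and $\sum\theta_j/j<\infty$. In case (ii), (16) gives $v_j\to\Lambda/(1-\rho)$. Both assertions follow. ■

To attain the exact exponent we need a particular drift.

**LEMMA 4.2:** Let $0<\mu\le1.01$ and $a=1/(2\alpha(\mu))$. There is an even, Lipschitz, positive definite function $h$ with $h(0)=1$ and

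$$0<h(\tau)\le\tfrac65e^{-a|\tau|},\qquad\tfrac\mu2|h(\tau)+h'(\tau)|\le e^{-a\tau}\quad(\tau\ne0).$$

**PROOF:** Here $p<6/5$ and $a=1+2/p>8/3$. Put

$$L=2/\mu,\qquad q=p/\mu=L/(a-1),\qquad E=(1+p)^{1/2}<3/2,\qquad\tau_0=a^{-1}\log E.$$

We have $q<6/5$, because $1/q=M(p)/p\ge M(6/5)/(6/5)$. Let $h$ be the even function with

$$h(\tau)=\begin{cases}(1+q)e^\tau-qe^{a\tau},&0\le\tau\le\tau_0,\\ qe^{-a\tau},&\tau\ge\tau_0.\end{cases}$$

With $z=e^{(a-1)\tau}$, the second expression minus the first is $qe^\tau(z-1+z^{-1-p}-1/q)$. By the definition of $M(p)$, this is nonnegative and has a double zero at $\tau_0$. Hence $h$ is $C^1$ on $(0,\infty)$ and $h\le qe^{-a|\tau|}$. It is decreasing on $(0,\infty)$, and so it is positive.

On $(0,\tau_0)$ we have $h-h'=Le^{a\tau}$. There $h+h'=2h-Le^{a\tau}$ decreases from $2-L$ to $-L/E$, so $|h+h'|\le L/E\le Le^{-a\tau}$. On $(\tau_0,\infty)$ we have $h+h'=-Le^{-a\tau}$ and $0<h-h'=LE^2e^{-a\tau}\le Le^{a\tau}$. By evenness, this proves the second asserted inequality.

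It remains to show that the Fourier transform $\hat h$ is nonnegative. The distribution $h-h''$ has an atom of mass $2(L-1)$ at $0$. Its density is $L(a+1)e^{a|\tau|}$ for $|\tau|<\tau_0$, and $-L(a+1)e^{-a|\tau|}$ elsewhere. Integration gives

$$(1+y^2)(a^2+y^2)\hat h(y)=2L\,S(y),$$

$$S(y)=(1-\mu/2)(a^2+y^2)+2aE(\cos y\tau_0+y\sin y\tau_0)-a(a+1).$$

Note that $1-\mu/2>0.49$. Also $1/\tau_0>2.4a$, because $\log E\le(E-1/E)/2=(a^2-1)^{-1/2}$.

- If $0\le y\tau_0\le\pi/2$, then $y\ge\sin y\tau_0$, so $\cos y\tau_0+y\sin y\tau_0\ge1$. Thus $S(y)\ge S(0)$, which is positive since $h>0$.
- If $\pi/2\le y\tau_0\le\pi$, then $y>3a$, and $S(y)\ge3.9a^2-4a>0$.
- If $y\tau_0\ge\pi$, then $y>7a$, and $S(y)\ge y(0.49y-3a)-0.51a^2-4a\ge2.5a^2-4a>0$.

Hence $h$ is positive definite. ■

**THEOREM 4.1:** Let $\gamma>0$.

(a) If $0<\mu\le1$ and $\alpha'>\alpha(\mu)$, there is a problem satisfying (2) on which $|x^N-x^*|\ge c_0N^{-\alpha'}$ for some $c_0>0$ and all $N$.

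(b) If $\lambda=1$ and $1/2\le\gamma\le2$, there is a problem satisfying (2), with a unique optimal solution $x^*$, on which $x^N$ converges weakly to $x^*$ but $\inf_N|x^N-x^*|>0$.

**PROOF:** We first find a supply of admissible pairs. For $\tau>0$ we have $|A(\tau)|\le1-\lambda/2\le3/4$. For $\tau<0$,

$$0\le A(\tau)=1-\lambda\frac{\rho-c}{1-c}\le1-\frac{\rho_*}{80}.$$

Take $\kappa\le\rho_*/160$ and $\Theta\ge160C_K/\rho_*$. Using (12) for $\tau>0$ and $|K|\le1$ for $\tau<0$, we see that

$$(\eta,\theta)\text{ is admissible whenever }\theta\ge\Theta(1-\rho). \tag{23}$$

For (b), take $K(\tau)=e^{-\tau^2}$, which satisfies (12) for small $\kappa$. Let $\eta(y)=0.9e^{-y}$ and $\theta(y)=\Theta e^{-y}$. Since $1-\rho=\eta$, (23) applies, and Lemma 4.1(i) gives the result.

For (a), choose $\mu_0\in(\mu,1.01]$ with $\alpha_0=\alpha(\mu_0)<\alpha'$, and take $h$ from Lemma 4.2 for $\mu_0$. Convolve $h$ with a narrow Gaussian density and normalize the value at $0$. This gives a smooth, even, positive definite function $h_1$ with $h_1(0)=1$ and

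$$|h_1(\tau)|\le\tfrac54e^{-|\tau|/(2\alpha_0)},\qquad\tfrac\mu2|h_1(\tau)+h_1'(\tau)|\le(1-\kappa')e^{-\tau/(2\alpha_0)}$$

for some $\kappa'>0$. Its first two derivatives are $O(e^{-|\tau|/(2\alpha_0)})$.

Let $K(\tau)=h_1(\alpha_1\tau)$, where $\alpha_0<\alpha_1<\alpha'$. If $\alpha_1$ is close to $\alpha_0$ and $\kappa$ is then small, (12) holds and

$$\tfrac\mu2|K+K'/\alpha_1|\le(1-2\kappa)\Omega. \tag{24}$$

For $\tau\ge0$ this is immediate. For $\tau<0$, the left side is bounded independently of $\alpha_1$. So only a fixed bounded interval has to be checked, and there it suffices to take $\alpha_1$ close to $\alpha_0$.

For each $\eta$, put $\theta=2\alpha_1\lambda(1-\rho)/\mu$. As $\eta\to0$, both values of $A$ tend to $1-\lambda+\lambda(1-\rho_*)/2=\mu/2$. Indeed, $c\to-1$ if $\rho_*<1$, and $1-\rho\to0$ otherwise. Furthermore,

$$\theta\Big(\frac12+\frac\Lambda{1-\rho}\Big)=\alpha_1\frac{2-\lambda(1+\rho)}\mu\to\alpha_1.$$

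By (24), we can thus fix an admissible pair $(\bar\eta,\bar\theta)$ for which this quantity is less than $\alpha'$.

Take $\Theta\ge\bar\theta$ in (23). Starting from $(9/10,\Theta)$, first decrease $\log\eta$ at unit speed to $\log\bar\eta$. Then decrease $\log\theta$ at unit speed to $\log\bar\theta$, and keep both constant afterwards. The first part of this path is admissible by (23). The second is admissible because the left side of (13) is convex in $1/\theta$. Lemma 4.1(ii) completes the proof. ■

Theorems 2.2, 3.1, and 4.1 give the following result.

**COROLLARY 4.1:** The method (3)–(4) converges strongly for every continuous seminorm and every starting point if and only if $\lambda<1$ or $\gamma<1/2$. Under (2), the exact worst-case exponent of the distance is

$$\alpha\Big(2-\frac\lambda{1-\gamma}\Big)\quad\text{if }\gamma<\tfrac12\text{ and }1-\gamma\le\lambda\le1,$$

$$\alpha(2-2\lambda)\quad\text{if }\gamma\ge\tfrac12\text{ and }\tfrac12\le\lambda<1.$$

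For $\gamma>0$, these exponents are strictly smaller than $\alpha(2-\lambda)$, which the standard method attains with the same step factor.

For example, the exponent is about $0.13$ for $\lambda=1$ and $\gamma=1/4$. It is about $0.10$ for $\lambda=3/4$ and every $\gamma\ge1/2$.

The examples also have finite-dimensional versions.

**COROLLARY 4.2:** Let $\lambda=1$ and $1/2\le\gamma\le2$. There are $c_0,C>0$ with the following property. For every $N$, there are a piecewise-linear norm in dimension at most $N+2$ and a starting point satisfying (2), from which the modified method has $|x^N-x^*|\ge c_0$, while the standard method has $|x^N-x^*|\le CN^{-0.182}$.

**PROOF:** In the example of Theorem 4.1(b), retain only the first $N$ pairs $\pm g^j$ and the four auxiliary vectors, and restrict the problem to their span. The first $N$ iterates are unchanged. Theorem 3.1 with $\gamma=0$ applies to the standard method. ■

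## 5. CONCLUSIONS

On seminorms, the one-step advantage of the modified method does not carry over to dimension-free bounds on the distance to an optimal solution. With the full step, strong convergence is no longer guaranteed once $\gamma$ reaches $1/2$. Any constant step factor $\lambda<1$ restores it for all $0\le\gamma\le2$.

The exponent in Theorem 3.1 is exact for $0<\mu\le1$. For $1<\mu<2$ we have proved only the upper bound. Our lower bounds concern the worst case in growing dimension, so they do not conflict with good performance on particular problems.
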